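# An exact distribution-free law for empirical optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport between samples is used to define multivariate ranks and prediction regions, and to pair noise with data in generative models. Beyond the real line, its population behavior has been understood only on average, asymptotically, or through bounds. We determine it exactly. Take $n$ i.i.d. points from $P$ and targets whose integer capacities sum to $n+1$, and send a new point wherever an optimal assignment of all $n+1$ points would send it. For every cost and every $P$ without ties, the $P$-masses of the resulting cells are Dirichlet distributed, with the capacities as parameters. This settles two questions. First, conformal regions built from transport ranks have the same training-conditional coverage law as one-dimensional order statistics, in every dimension and without a further data split. Second, minibatch transport equals exact transport from the whole source distribution to a randomly reweighted target batch. For a Gaussian source and a finitely supported target, we deduce a dimension-free bound on the minibatch bias, its exact leading constant, and the sharp convergence rate of the minibatch coupling.

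## 1 Introduction

A sample of $n$ i.i.d. points from a continuous distribution $P$ on the line cuts the line into $n+1$ gaps. The $P$-masses of these gaps are uniformly distributed on the simplex, whatever $P$ is. This fact underlies tolerance intervals (Wilks, 1941) and the training-conditional coverage of split conformal prediction (Vovk, 2012). Tukey (1947) carried it to general spaces by removing one block at a time with a sequence of scalar cutting functions.

Optimal transport (OT) offers a more intrinsic substitute for sorting: match the sample to a reference grid, and call the partner of a point its rank (Chernozhukov et al., 2017; Hallin et al., 2021). The ranks of the sample points are distribution-free by symmetry. The probability content of the associated regions is harder to analyze, because every boundary depends on the whole sample. Known results include rates under regularity conditions (Ghosal and Sen, 2022) and, for a fixed number of targets, parametric rates and limit theorems (Pooladian et al., 2023b; del Barrio et al., 2024; Sadhu et al., 2024). Uniform convergence controls the relative error of a cell's mass once the cell holds more points than there are targets (Hsu et al., 2016), which excludes ranks.

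Conformal methods based on OT therefore fit the map on one split and calibrate a scalar score on another (Thurin et al., 2025; Klein et al., 2025). The work closest to ours is Ndiaye (2025), who avoids the extra split by including the test point in the matching. He shows that this produces a polyhedral partition, and obtains marginal coverage from exchangeability. That argument gives the *mean* of each cell mass. However, the method is of full conformal type, and such methods can be marginally valid while their coverage given the data fails to concentrate (Bian and Barber, 2023). This leaves a first question: *what is the law of the coverage of a transport region?*

A second question comes from generative modeling, where OT between two distributions is replaced by OT between independent minibatches (Fatras et al., 2020; Pooladian et al., 2023a; Tong et al., 2024). A model trained this way sees the law of a random matched pair. That law has a closed form on the line (Fatras et al., 2020). It converges to the optimal coupling as the batch grows (Pooladian et al., 2023a), and rates for finitely supported targets are studied by Boïté et al. (2026). *Which coupling does minibatch OT compute at a given batch size?* To our knowledge, no general answer was available.

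We answer both questions with one theorem: the cells of empirical OT have the same joint law of masses as gaps on the line. It needs no smoothness, moment or dimension assumptions. Section 2 states the theorem and applies it to prediction regions. Section 3 derives the minibatch coupling and its bias.

Several ingredients have precedents. The potential we use is given by the tropical Cramer rule, and Lemma 1 is a version of a known combinatorial property of it (Sturmfels and Zelevinsky, 1993; Richter-Gebert et al., 2005). Identifying an exact law by counting points that leave a solution unchanged is a technique from scenario optimization (Campi and Garatti, 2008). Dirichlet laws also appear in the random polytopes of Dempster (1972), which correspond to one particular source (uniform on a simplex) and one particular cost (logarithmic).

## 2 Transport ranks

Let $P$ be a distribution on a measurable space $\mathcal X$, and let $c_j(x)\in\mathbb R$ be the measurable cost of sending $x$ to target $j\in\{1,\dots,K\}$. We assume that there are no ties:

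$$P\big(c_j(X)-c_k(X)=t\big)=0\quad\text{for all } j\ne k,\ t\in\mathbb R. \tag{1}$$

For the quadratic cost and distinct targets in $\mathbb R^d$, condition (1) holds whenever $P$ gives no mass to hyperplanes. It can always be enforced by adding small independent noise to the costs.

### 2.1 Empirical cells

A *potential* $\psi\in\mathbb R^K$ defines the cells

$$L_j(\psi)=\{x:\ c_j(x)-\psi_j<c_k(x)-\psi_k\ \text{ for all } k\neq j\}.$$

By (1), they partition $\mathcal X$ up to a null set. Write $w(\psi)$ for the vector of their $P$-masses. Every positive probability vector $w$ arises in this way. The map sending $L_j(\psi)$ to $j$ is determined by $w$ up to a null set, and we denote it by $T_w$. For integrable costs it is an optimal transport map from $P$ to $w$ (Lemma 4). If some entries of $w$ vanish, we discard those targets.

Now let $X_1,\dots,X_n$ be i.i.d. from $P$. Fix positive integer capacities $s=(s_1,\dots,s_K)$ with $\sum_j s_j=n+1$. For a nonnegative integer vector $m$ with sum $n$, let

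$$A(m)=\min\Big\{\sum_{i=1}^n c_{\sigma(i)}(X_i):\ |\sigma^{-1}(j)|=m_j\text{ for all }j\Big\}.$$

With $e_j$ the $j$-th unit vector, define

$$\widehat\psi_j=-A(s-e_j),\qquad j=1,\dots,K. \tag{2}$$

Consider assigning $X_1,\dots,X_n,x$ with capacities $s$. The cheapest assignment that sends $x$ to $j$ costs $c_j(x)-\widehat\psi_j$. Thus $x\in L_j(\widehat\psi)$ exactly when every optimal assignment sends $x$ to $j$. In that case we write $\widehat T(x)=j$.

**Theorem 1.** *Under (1),*

$$W:=\big(P(L_1(\widehat\psi)),\dots,P(L_K(\widehat\psi))\big)\sim\mathrm{Dirichlet}(s_1,\dots,s_K),$$

*and $\widehat T=T_W$ holds $P$-almost everywhere.*

Appendix A contains the proof. The theorem says that the empirical map is an exact population map for randomly perturbed target weights, and that the law of the perturbation depends on neither $P$ nor the cost.

On the line, with quadratic cost and unit capacities, the cells are the gaps between order statistics. For a planar example, take three non-collinear targets and $n=2$. The cell boundaries are three rays with fixed directions and a common vertex, and (2) slides the vertex until both observations lie on the rays. For every $P$ with a density, the masses of the three sectors are then uniform on the simplex.

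### 2.2 Training-conditional coverage

Let the $X_i\in\mathbb R^d$ be vector-valued calibration scores, such as residuals of a model fitted on other data. Fix distinct reference points $u_1,\dots,u_{n+1}$, listed for instance from the center outward. Take $c_j(x)=\|x-u_j\|^2$ and unit capacities. The region of the $m$ most central ranks is

$$\widehat C_m=L_1(\widehat\psi)\cup\dots\cup L_m(\widehat\psi).$$

Its coverage conditional on the data is $P(\widehat C_m)$.

**Corollary 1.** *Under (1), the vector $(P(\widehat C_1),\dots,P(\widehat C_n))$ has the law of the order statistics of $n$ independent uniform variables on $[0,1]$. In particular, $P(\widehat C_m)\sim\mathrm{Beta}(m,n+1-m)$, and for every $\varepsilon>0$,*

$$\mathbb P\Big(\max_{m\le n}\Big|P(\widehat C_m)-\frac m{n+1}\Big|>\varepsilon\Big)\le 2e^{-2n\varepsilon^2}.$$

The regions have $n$ free parameters, fitted on $n$ points. Nevertheless, their coverage behaves exactly as if a scalar score had been fixed in advance. To obtain coverage $1-\alpha$ with probability at least $1-\delta$, it is necessary and sufficient that $\mathbb P(\mathrm{Bin}(n,1-\alpha)\ge m)\le\delta$.

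## 3 Minibatch transport

Let $P$ and $Q$ be distributions on standard Borel spaces, and let $c\in L^1(P\otimes Q)$. Minibatch OT draws independent samples $X_1,\dots,X_N\sim P$ and $Y_1,\dots,Y_N\sim Q$ and matches them at minimum total cost. Let $\pi_N$ be the law of a uniformly chosen matched pair, and let $\mathsf C_N=\int c\,d\pi_N$. We write $\mathrm{OT}(P,\rho)$ for the optimal transport cost from $P$ to $\rho$. For finitely supported $\rho$, we write $T_\rho$ for the map of Section 2.1, with values in the support of $\rho$.

### 3.1 The minibatch coupling

**Theorem 2.** *Fix $y_1,\dots,y_N$, possibly with repetitions, such that each $c(\cdot,y_i)$ is $P$-integrable. Let $V\sim\mathrm{Dirichlet}(1,\dots,1)$ and $\rho=\sum_i V_i\delta_{y_i}$.*

*(a) Without any assumption on ties,*

$$\mathbb E\min_{\sigma}\frac1N\sum_{i=1}^N c(X_i,y_{\sigma(i)})=\mathbb E\,\mathrm{OT}(P,\rho),$$

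*where the minimum is over permutations.*

*(b) If $c(X,y)-c(X,y')$ has no atoms under $P$ whenever $y\ne y'$, then a uniformly chosen matched pair has the law of $(X,T_\rho(X))$, where $X\sim P$ is independent of $V$.*

The proof is in Appendix B.1. Let $Q_N^*=\sum_iV_i\delta_{Y_i}$, which is the Bayesian bootstrap of the target batch (Rubin, 1981). Averaging (a) and (b) over that batch gives

$$\mathsf C_N=\mathbb E\,\mathrm{OT}(P,Q_N^*),\qquad \pi_N=\mathrm{Law}\big(X,T_{Q_N^*}(X)\big). \tag{3}$$

The source sample has disappeared from the right-hand sides. The minibatch coupling is a mixture of exact transport maps defined on all of $P$.

Part (a) is also a formula for the random assignment problem with i.i.d. rows and arbitrary dependence within a row. Exact formulas were known for independent exponential entries (Linusson and Wästlund, 2004; Nair et al., 2005). As an illustration, maximize over an $N\times N$ matrix of independent standard Gumbel rewards. Here $T_w(x)=\arg\max_j(x_j+\log w_j)$ earns $\gamma-\sum_jw_j\log w_j$, where $\gamma$ is Euler's constant. The expected optimal total is therefore $N(\gamma+\sum_{k=2}^N1/k)$.

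The same reasoning applies to estimating a map from two samples. Let $\widehat T$ be built by (2) from $X_1,\dots,X_{N-1}$, using the distinct values among $Y_1,\dots,Y_N$ as targets and their multiplicities as capacities. Write $\mathsf W_p$ for the Wasserstein distance.

**Corollary 2.** *Assume the condition in Theorem 2(b), and let $Q$ have a finite $p$-th moment on a Polish space, $p\ge1$. If $Q_N,Q_N'$ are the empirical measures of two independent $N$-samples from $Q$, then*

$$\mathbb E\,\mathsf W_p^p(\widehat T_\#P,Q)=\mathbb E\,\mathsf W_p^p(Q_N,Q_N').$$

Thus the expected error of the generated distribution does not depend on the source or on the cost used for fitting.

### 3.2 Bias for a Gaussian source

In flow matching the source is usually $P=\mathcal N(0,I_d)$, the cost is $\frac12\|x-y\|^2$, and the target is a dataset. Let $Q=\sum_{j=1}^Kq_j\delta_{y_j}$ have $K\ge2$ distinct atoms, positive weights and diameter $D$. Let $\pi^\star$ be the optimal coupling. General bounds for finitely supported targets give errors of order $N^{-1/2}$ for the empirical cost (Hundrieser et al., 2024). Formula (3) determines the bias precisely.

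Let $\Gamma_{jk}$ be the common facet of the population cells $j$ and $k$, and let $\varphi$ be the standard Gaussian density. Form an electrical network on the atoms with conductances

$$a_{jk}=\frac1{\|y_j-y_k\|}\int_{\Gamma_{jk}}\varphi\,d\mathcal H^{d-1}.$$

Let $\Lambda$ be its Laplacian, with pseudoinverse $\Lambda^+$. The effective resistances are $R_{jk}=(e_j-e_k)^\top\Lambda^+(e_j-e_k)$.

**Theorem 3.** *(a) For all $N\ge2$, all dimensions $d$ and all such $Q$,*

$$0\le \mathsf C_N-\mathrm{OT}(P,Q)\le \frac{96\,DK\sqrt{\log(NK)}}{N}.$$

*(b) For fixed $Q$, as $N\to\infty$,*

$$\mathsf C_N-\mathrm{OT}(P,Q)=\frac1N\sum_{j<k}q_jq_kR_{jk}+O(N^{-3/2}),\qquad \mathsf W_1(\pi_N,\pi^\star)=\Theta(1/N).$$

The proofs are in Appendices B.2 and B.3. Part (a) needs no separation between the atoms and no lower bound on their weights.

The dependence on $K$ is optimal up to logarithms. To see this, let $Q$ be uniform on the standard basis of $\mathbb R^K$, so that all conductances equal some $a$ and $R_{jk}=2/(Ka)$. The divergence theorem gives $\mathbb E[X\mathbf 1_{L_j}]=\sum_{k\neq j}a(y_j-y_k)$, and hence

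$$aK(K-1)=\mathbb E\max_j\langle X,y_j\rangle\le\sqrt{2\log K}.$$

The leading constant in (b) is then $(K-1)/(K^2a)\ge K/(4\sqrt{2\log K})$.

## 4 Discussion

Sampling the source of a transport problem has the same effect on the fitted map as placing Dirichlet weights on the target. For prediction, this means that the same points can shape a transport region and calibrate it, with no loss in coverage. For minibatch training, it replaces a two-sample matching problem with a perturbation of one marginal.

The results have limits. They concern unregularized transport and the specific potential (2); the proof does not cover entropic transport or an arbitrary dual solution returned by a solver. In Corollary 1, the reference points and their order must be chosen independently of the calibration scores. Finally, we have not determined the optimal logarithmic factor in Theorem 3(a).

## A Transport ranks

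Call an assignment *compatible* with $\psi$ if it sends each point $x$ to a minimizer of $j\mapsto c_j(x)-\psi_j$. A compatible assignment is optimal among those with the same counts, because $\sum_i\psi_{\sigma(i)}$ depends only on the counts.

### A.1 Two deterministic lemmas

**Lemma 1.** *For every $k$, every optimal assignment with counts $s-e_k$ is compatible with $\widehat\psi$. Consequently, $L_k(\widehat\psi)$ contains at most $s_k-1$ sample points.*

*Proof.* Let $\sigma$ be optimal for $s-e_k$. Fix a point $i$, put $j=\sigma(i)$, and let $l$ be any target. Let $\tau$ be optimal for $s-e_l$. Let $\sigma'$ agree with $\sigma$ except that $\sigma'(i)=l$.

Form a multigraph on the targets with one edge $\{\sigma'(a),\tau(a)\}$ for each sample point $a$. Counting loops twice, its degree vector is $2s-e_j-e_k$. Add one auxiliary edge $\{j,k\}$. The degree vector is now $2s$, so the edges can be oriented with in-degrees and out-degrees both equal to $s$.

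Delete the auxiliary edge. The tails and the heads of the remaining edges form two assignments, with counts $s-e_j$ and $s-e_k$ in some order. Their total cost equals that of $\sigma'$ and $\tau$. Therefore

$$A(s-e_j)+A(s-e_k)\le A(s-e_k)-c_j(X_i)+c_l(X_i)+A(s-e_l).$$

This reads $c_j(X_i)-\widehat\psi_j\le c_l(X_i)-\widehat\psi_l$, which is compatibility. In particular, $\sigma$ sends every sample point in $L_k(\widehat\psi)$ to $k$, and it sends only $s_k-1$ points there. ∎

**Lemma 2.** *Suppose $X_{n+l}\in L_{j_l}(\widehat\psi)$ for $l=1,\dots,r$. Let $\widehat\psi'$ be the potential (2) for $X_1,\dots,X_{n+r}$ with capacities $s'=s+\sum_le_{j_l}$. Then $\widehat\psi'$ and $\widehat\psi$ have the same cells.*

*Proof.* Take an optimal assignment with counts $s-e_k$, and extend it by sending $X_{n+l}$ to $j_l$. By Lemma 1 and the hypothesis, the extension is compatible with $\widehat\psi$. It is therefore optimal for $s'-e_k$, so

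$$\widehat\psi'_k=\widehat\psi_k-\sum_lc_{j_l}(X_{n+l}).$$

The shift does not depend on $k$. ∎

### A.2 Proofs

*Proof of Theorem 1.* Fix a sequence $j_1,\dots,j_r$ in which target $j$ appears $r_j$ times. Draw $X_{n+1},\dots,X_{n+r}$ independently from $P$. Let $\widehat\psi'$ be the potential of all $n+r$ points with the deterministic capacities $s_j+r_j$, and set

$$B_j=\{i\le n+r:\ X_i\in L_j(\widehat\psi')\}.$$

The sets $B_j$ are disjoint, and $|B_j|\le s_j+r_j-1$ by Lemma 1. By Lemma 2,

$$\mathbb E\prod_{l=1}^rW_{j_l}=\mathbb P\big(X_{n+l}\in L_{j_l}(\widehat\psi)\ \forall l\big)\le\mathbb P\big(n+l\in B_{j_l}\ \forall l\big).$$

The potential $\widehat\psi'$ is a symmetric function of the $n+r$ points. So the last probability is unchanged if $(n+1,\dots,n+r)$ is replaced by any ordered tuple of distinct indices. Write $(a)_r=a(a-1)\cdots(a-r+1)$. Averaging over tuples gives

$$\mathbb E\prod_{l=1}^rW_{j_l}\le\frac{\mathbb E\prod_j(|B_j|)_{r_j}}{(n+r)_r}\le\frac{\prod_j(s_j+r_j-1)_{r_j}}{(n+r)_r}. \tag{4}$$

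The right side is the corresponding moment of $\mathrm{Dirichlet}(s)$.

Now sum (4) over all $K^r$ sequences. Both sides sum to one, since $\sum_jW_j=1$ by (1). Hence (4) is an equality for every sequence. Moments determine a distribution on the simplex, so $W\sim\mathrm{Dirichlet}(s)$. The identity $\widehat T=T_W$ follows from Lemma 4. ∎

*Proof of Corollary 1.* The partial sums of a $\mathrm{Dirichlet}(1,\dots,1)$ vector are distributed as uniform order statistics $U_{(m)}$. Since $m/(n+1)\in[(m-1)/n,\,m/n]$, the quantity $\max_m|U_{(m)}-m/(n+1)|$ is at most the Kolmogorov statistic of the uniform sample. That statistic exceeds $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ (Massart, 1990). ∎

## B Minibatch transport

### B.1 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* We start with (b). Apply Theorem 1 to $X_1,\dots,X_{N-1}$, with the distinct $y_i$ as targets and their multiplicities as capacities. Almost surely $X_N$ lies in a cell, so every optimal matching pairs it with $\widehat T(X_N)$. By symmetry, a uniformly chosen matched pair has the law of $(X_N,\widehat T(X_N))$.

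Here $\widehat T=T_W$, and $W\sim\mathrm{Dirichlet}(s)$ is independent of $X_N$. Summing the $V_i$ over equal targets also gives a $\mathrm{Dirichlet}(s)$ vector. This proves (b). Integrating the cost proves (a) when there are no ties.

For general (a), treat the $N$ targets as distinct. Attach to each source point an independent $\xi\sim\mathrm{Unif}[0,1]^N$, and use the costs $c(x,y_j)+\varepsilon\xi_j$. These satisfy (1), so the identity holds for them. The perturbation changes each side by at most $\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Corollary 2.* As just shown, $\widehat T_\#P$ has the law of $Q_N^*$. Apply Theorem 2(a) with source $Q$ and cost $\mathrm{dist}^p$, and average over the targets. This gives $\mathbb E\,\mathsf W_p^p(Q,Q_N^*)=\mathbb E\,\mathsf W_p^p(Q_N',Q_N)$. ∎

### B.2 Proof of Theorem 3(a)

**Reduction.** Terms of the cost that depend only on $x$ or only on $y$ affect neither the matchings nor the bias. We may therefore use $c_j(x)=-\langle x,y_j\rangle$, and translate the atoms so that $\|y_j\|\le D$.

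Let $M(w)$ be the largest value of $\mathbb E\langle X,y_J\rangle$ over couplings of $X\sim P$ and $J\sim w$. Let $u_\psi(x)=\max_j(\langle x,y_j\rangle+\psi_j)$. The function $M$ is concave, and

$$M(w)\le\mathbb E u_\psi(X)-\langle\psi,w\rangle,\quad\text{with equality if }w=w(\psi). \tag{5}$$

By (3), the bias equals $M(q)-\mathbb EM(W)$, where $W=\sum_iV_ie_{J_i}$ and the $J_i\sim q$ are i.i.d. and independent of $V$. Since $\mathbb E\sum_iV_i^2=2/(N+1)$,

$$\mathbb EW=q,\qquad\mathrm{Cov}(W)=\frac{2\Sigma}{N+1},\qquad\Sigma=\mathrm{diag}(q)-qq^\top. \tag{6}$$

The bias is nonnegative by Jensen's inequality. For the upper bound, put $\ell=\log(NK)>1$ and $b=3D\sqrt\ell$.

**Step 1: removing small weights.** Let $\bar w_j=(1-1/N)w_j+1/(NK)$. A coupling for either of $w,\bar w$ becomes one for the other by changing $J$ on an event $E$ of probability at most $1/N$. With $Z=\max_j|\langle X,y_j\rangle|$ and $t=2D\sqrt\ell$,

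$$\mathbb E[Z\mathbf 1_E]\le\frac tN+\int_t^\infty2Ke^{-z^2/(2D^2)}dz\le\frac bN.$$

Hence $|M(w)-M(\bar w)|\le2b/N$.

**Step 2: a quadratic bound.** This step adapts the log-concavity argument of Delalande and Mérigot (2023). Let $v=w(\psi)$ and $w=w(\psi+f)$ have all entries at least $1/(NK)$. If $\psi_k>\psi_j$, then

$$v_j\le\mathbb P\big(\langle X,y_j-y_k\rangle\ge\psi_k-\psi_j\big)\le e^{-(\psi_k-\psi_j)^2/(2D^2)}.$$

So $\max\psi-\min\psi\le D\sqrt{2\ell}$. The same holds for $\psi+f$, and therefore $\max f-\min f\le b$.

Write $u=u_\psi(X)$, let $J\sim v$ be the index attaining this maximum, and set $r=u_{\psi+f}(X)-u-f_J\in[0,b]$. By (5),

$$M(v)-M(w)=\langle\psi,w-v\rangle+\langle f,w-v\rangle-\mathbb Er. \tag{7}$$

To bound $\mathbb Er$ from below, define

$$H=e^{-(u-\mathbb Eu)/b},\qquad m=\frac{\mathbb E[Hf_J]}{\mathbb EH},\qquad g=\frac{f_J-m}{b}\in[-1,1].$$

The function $(x,t)\mapsto u_{\psi+tf}(x)$ is convex. By Prékopa's theorem, $t\mapsto\log\mathbb Ee^{-u_{\psi+tf}(X)/b}$ is concave. Its derivative at $0$ is $-m/b$, so comparing $t=1$ with $t=0$ gives

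$$\mathbb E[He^{-g-r/b}]\le\mathbb EH.$$

We have $e^{-g-r/b}\ge1-g+g^2/3-er/b$ and $\mathbb E[Hg]=0$. Thus

$$\mathbb E[Hg^2]\le(3e/b)\,\mathbb E[Hr].$$

Since $u_\psi$ is $D$-Lipschitz, Gaussian concentration gives $\mathbb P(H\notin[1/e,e])\le N^{-2}$ and $\mathbb EH^2\le2$. Consequently,

$$\mathbb E[Hg^2]\ge(\mathbb Eg^2-N^{-2})/e,\qquad \mathbb E[Hr]\le e\,\mathbb Er+\sqrt2\,b/N.$$

Combining these inequalities,

$$\mathrm{Var}(f_J)\le b^2\,\mathbb Eg^2\le61\,b\,(\mathbb Er+b/N).$$

Let $\chi^2=\sum_j(w_j-v_j)^2/v_j$. By Cauchy–Schwarz,

$$\langle f,w-v\rangle\le\sqrt{\mathrm{Var}(f_J)\,\chi^2}\le\frac{\mathrm{Var}(f_J)}{61b}+16b\chi^2.$$

Substituting in (7),

$$M(v)-M(w)\le\langle\psi,w-v\rangle+16b\chi^2+b/N. \tag{8}$$

**Step 3: averaging.** Apply (8) with $v=\bar q$ and $w=\bar W$. The linear term has mean zero, and (6) gives $\mathbb E\chi^2\le2(K-1)/(N+1)$. Using Step 1 twice, the bias is at most

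$$\frac{4b+32b(K-1)+b}{N}\le\frac{32bK}{N}.\qquad∎$$

### B.3 Proof of Theorem 3(b)

Constants in this subsection may depend on $Q$ and $d$. Fix $\psi^\star$ with $w(\psi^\star)=q$, and let $\alpha_j(x)=\langle x,y_j\rangle+\psi_j^\star$. Then

$$\Gamma_{jk}=\{x:\alpha_j(x)=\alpha_k(x)>\alpha_l(x)\text{ for all }l\ne j,k\}.$$

No three of the $\alpha_j$ agree on a hyperplane. Otherwise one would be a convex combination of the other two, and its cell would be empty. Triple ties thus have codimension at least two, so a generic segment between two cells crosses only facets. The network is therefore connected, and $\Lambda$ is positive definite on $\mathbf 1^\perp$.

The derivative in the next lemma is standard (Kitagawa et al., 2019). We prove the uniform remainder that we need.

**Lemma 3.** *As $f\to0$, uniformly over $1$-Lipschitz $h$ with $|h(0)|\le1$,*

$$\int_{L_j(\psi^\star+f)}h\,dP-\int_{L_j(\psi^\star)}h\,dP=\sum_{k\ne j}\frac{f_j-f_k}{\|y_j-y_k\|}\int_{\Gamma_{jk}}h\varphi\,d\mathcal H^{d-1}+O(\|f\|^2).$$

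*Proof.* For $k\ne j$, put $z_k=\alpha_j-\alpha_k$ and $t_k=f_j-f_k$, and let $p_k$ be the orthogonal projection onto $\{z_k=0\}$. Set $\tau=\max_k|t_k|$ and $C_0=D/\min_{k\neq j}\|y_j-y_k\|$. Define

$$E=\bigcup_{k\ne l;\ k,l\neq j}\{|z_k|\le\tau,\ |z_l|\le C_0\tau\}.$$

For $x\notin E$,

$$\mathbf 1_{L_j(\psi^\star+f)}(x)-\mathbf 1_{L_j(\psi^\star)}(x)=\sum_{k\ne j}\big(\mathbf 1\{z_k(x)>-t_k\}-\mathbf 1\{z_k(x)>0\}\big)\mathbf 1\{p_k(x)\in\Gamma_{jk}\}.$$

Indeed, both sides vanish if all $|z_k(x)|>\tau$. If instead $|z_k(x)|\le\tau$, then for every other $l$ the numbers $z_l(x)$, $z_l(x)+t_l$ and $z_l(p_k(x))$ have the same sign.

The hyperplanes $\{z_k=0\}$ are distinct. Parallel ones contribute nothing to $E$ when $\tau$ is small. Two nonparallel ones contribute a parallelogram of area $O(\tau^2)$ times its orthogonal complement. Hence $\int_E(1+\|x\|)\,dP=O(\tau^2)$, and $E$ affects only the remainder.

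Finally, integrate the $k$-th summand against $h\varphi$ along the normal to $\Gamma_{jk}$, over an interval of signed length $t_k/\|y_j-y_k\|$. Since $\|\nabla(h\varphi)(x)\|\le(1+\|x\|)^2\varphi(x)$, replacing $h\varphi$ by its value on the facet costs $O(\tau^2)$. ∎

**Inverting the mass map.** Taking $h=1$ gives

$$w(\psi^\star+f)=q+\Lambda f+O(\|f\|^2).$$

So there are $\lambda,\eta>0$ such that $\langle f,w(\psi^\star+f)-q\rangle\ge\lambda\|f\|^2$ for $f\perp\mathbf 1$ with $\|f\|\le\eta$. The map $w(\cdot)$ is the gradient of the convex function $\psi\mapsto\mathbb Eu_\psi$. Monotonicity along rays then gives

$$\|w(\psi^\star+f)-q\|\ge\lambda\min(\|f\|,\eta)\quad\text{for all }f\perp\mathbf 1.$$

For $w$ near $q$, a potential $\psi^\star+f(w)$ for $w$ with $f(w)\perp\mathbf 1$ therefore satisfies

$$f(w)=\Lambda^+(w-q)+O(\|w-q\|^2). \tag{9}$$

**The cost.** By (5), $-\psi^\star-f(w)$ is a supergradient of $M$ at $w$. Integrating (9) along the segment from $q$ to $w$,

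$$M(q)-M(w)-\langle\psi^\star,w-q\rangle=\tfrac12(w-q)^\top\Lambda^+(w-q)+O(\|w-q\|^3). \tag{10}$$

Since $M$ is bounded, (10) holds on the whole simplex after enlarging the constant.

Conditioning on $V$ gives $\mathbb E(W_j-q_j)^4\le3\,\mathbb E(\sum_iV_i^2)^2=O(N^{-2})$. Hence $\mathbb E\|W-q\|^3=O(N^{-3/2})$. By (6) and (10), the bias is

$$\frac{\mathrm{tr}(\Lambda^+\Sigma)}{N+1}+O(N^{-3/2}).$$

The identity $\Sigma=\sum_{j<k}q_jq_k(e_j-e_k)(e_j-e_k)^\top$ shows that the trace is $\sum_{j<k}q_jq_kR_{jk}$.

**The coupling.** For a test function $h$, let $G_h(w)=\int h(x,y_{T_w(x)})\,dP(x)$. By (3),

$$\int h\,d(\pi_N-\pi^\star)=\mathbb EG_h(W)-G_h(q).$$

For the upper bound, let $h$ be $1$-Lipschitz. Both couplings have second marginal $Q$, so we may subtract $h(0,y)$ from $h(x,y)$. Lemma 3 and (9) then show that $G_h(w)-G_h(q)$ is linear in $w-q$ up to $O(\|w-q\|^2)$, uniformly in $h$. By boundedness, this holds on the whole simplex. The linear term has mean zero, so (6) and Kantorovich–Rubinstein duality give $\mathsf W_1(\pi_N,\pi^\star)=O(1/N)$.

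For the lower bound, take

$$h(x,y_j)=\min\{1,\ u_{\psi^\star}(x)-\alpha_j(x)\}.$$

This function is Lipschitz on $\mathbb R^d\times\{y_1,\dots,y_K\}$, and $G_h(q)=0$. On $L_j(\psi^\star+f)$ we have $u_{\psi^\star}-\alpha_j\le\max f-\min f$, so the truncation is inactive for $w$ near $q$. For such $w$, (5) shows that $G_h(w)$ equals the left side of (10). Since $G_h$ is bounded, it satisfies the expansion (10) on the whole simplex. Therefore

$$\mathbb EG_h(W)=\mathrm{tr}(\Lambda^+\Sigma)/N+O(N^{-3/2}).$$

The trace is positive, which completes the proof. ∎

## C Auxiliary results

The following facts are standard in semi-discrete transport. A stability bound of this form appears in Bansil and Kitagawa (2022). We include a proof that uses only (1).

**Lemma 4.** *Assume (1). Every positive probability vector equals $w(\psi)$ for some $\psi$. If $T,T'$ are the maps defined by $\psi,\psi'$, then*

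$$P(T\ne T')\le\tfrac{K-1}2\,\|w(\psi)-w(\psi')\|_1.$$

*If the costs are integrable, then $T$ is optimal from $P$ to $w(\psi)$.*

*Proof.* Given a positive $w$, consider

$$\Psi(\psi)=\langle w,\psi\rangle+\mathbb E\big[\min_j(c_j(X)-\psi_j)-\min_jc_j(X)\big].$$

This function is finite, concave and invariant under adding constants to $\psi$. By (1), its gradient is $w-w(\psi)$. For nonconstant $\psi$, we have $\Psi(t\psi)/t\to\langle w,\psi\rangle-\max_j\psi_j<0$ as $t\to\infty$. So $\Psi$ attains its maximum, and at a maximizer $w(\psi)=w$.

Next, let $f=\psi'-\psi$ and $\beta_j=|\{k:f_k<f_j\}|\in[0,K-1]$. Wherever both maps are defined and differ, adding their defining inequalities gives $f_{T'}>f_T$. Hence $\mathbf 1\{T\ne T'\}\le\beta_{T'}-\beta_T$. Taking expectations gives the bound.

Finally, $c_J(X)-\psi_J\ge c_{T(X)}(X)-\psi_{T(X)}$ for any coupling $(X,J)$. Taking expectations with $J\sim w(\psi)$ proves optimality. ∎

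Appendix B.2 uses two classical theorems.

**Prékopa's theorem** (Prékopa, 1973). *If $F(x,t)$ is jointly log-concave, then $t\mapsto\int F(x,t)\,dx$ is log-concave.*

**Gaussian concentration** (Boucheron et al., 2013, Theorems 5.5 and 5.6). *If $X$ is standard Gaussian and $u$ is $D$-Lipschitz, then for all $\lambda\in\mathbb R$ and $t>0$,*

$$\mathbb Ee^{\lambda(u(X)-\mathbb Eu(X))}\le e^{\lambda^2D^2/2},\qquad \mathbb P\big(|u(X)-\mathbb Eu(X)|>t\big)\le2e^{-t^2/(2D^2)}.$$
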